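# Nearly Cover Consistent Tournament Rules for Partially Transferable Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament rule turns the results of a round robin among $n$ agents into a lottery over winners. It is *cover consistent* if it never selects an agent who lost to someone that also beat everyone she beat. In the partially transferable utility model of Pennock, Schvartzman, and Xue, a rule is 2-$\mathrm{NM}_\lambda$-$\alpha$ if two agents who fix their match jointly gain at most $\alpha$ plus $\lambda$ times the sacrifice involved. We ask how small a large selfishness $\lambda$ can make both $\alpha$ and the worst-case probability $\delta$ of selecting a covered agent.

We show that every rule on $n\ge 18\lambda+27$ agents, monotone or not, has $\alpha+(\lambda+1)\delta\ge 1/(110(\lambda+1))$. In particular, cover consistency forces $\alpha=\Omega(1/\lambda)$ for $\lambda\ge1$. In the other direction, for all $\lambda\ge41$ and $\alpha\ge0$ we construct a monotone, Condorcet consistent, 2-$\mathrm{NM}_\lambda$-$\alpha$ rule within total variation distance $O(1/(1+\lambda(\alpha+1/n)))$ of Randomized King of the Hill, which is cover consistent. Thus $\alpha$ and $\delta$ can both be $O(1/\sqrt\lambda)$, regardless of $n$. For $n\ge4$ and $\alpha\le1/32$, we prove that this distance is optimal among monotone rules, up to a constant factor.

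## 1 Introduction

A tournament records who won each match when $n$ agents all play one another, and a tournament rule uses this record to draw a winner. A designer has two concerns. The rule should select an agent whose results justify the choice, and it should give no two agents a reason to fix their match.

If a pair cares only about its total winning probability, these concerns conflict. No rule that always selects an undefeated agent, a property called Condorcet consistency, is immune to such pairs [1, 2]. Pennock, Schvartzman, and Xue [5] proposed a model in which agents favor themselves over their partners. A pair colludes only when its joint gain exceeds $\lambda$ times what either member gives up. A rule is 2-$\mathrm{NM}_\lambda$ if this never happens, and 2-$\mathrm{NM}_\lambda$-$\alpha$ if the excess is never more than $\alpha$. A small constant $\lambda$ is now known to remove the conflict with Condorcet consistency [3, 4].

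Condorcet consistency says nothing when every agent has lost a match. A more demanding condition in the fairness hierarchy of [5] is cover consistency, which excludes agent $j$ whenever some agent beat both $j$ and everyone that $j$ beat. The only cover consistent rule examined in [5] is Randomized King of the Hill (RKotH). It has $\alpha=1/3$ when $\lambda=0$ [7], and it still has $\alpha\ge1/10$ however large $\lambda$ is [5]. This leaves two questions. How fast could the manipulability of a cover consistent rule fall as $\lambda$ grows? And how much must RKotH be changed before it benefits fully from selfishness?

We give a lower bound for the first question and, for monotone rules, a tight answer to the second. Call a rule *$\delta$-cover consistent* if it selects a covered agent with probability at most $\delta$ in every tournament.

1. **A lower bound for all rules (Theorem 1).** A $\delta$-cover consistent, 2-$\mathrm{NM}_\lambda$-$\alpha$ rule on $n\ge18\lambda+27$ agents satisfies
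$$\alpha+(\lambda+1)\delta\ \ge\ \frac1{110(\lambda+1)}.$$
We assume neither monotonicity nor symmetry.

2. **The cost of repairing RKotH (Theorems 2 and 3).** Let $\lambda\ge41$, $n\ge4$, and $0\le\alpha\le1/32$. The least total variation distance from RKotH to a monotone 2-$\mathrm{NM}_\lambda$-$\alpha$ rule is
$$\Theta\!\left(\frac1{1+\lambda(\alpha+1/n)}\right).$$
An explicit Condorcet consistent rule attains this order.

Together, these results show that the selfishness needed to bring both $\alpha$ and $\delta$ down to $\varepsilon$ for all $n$ is polynomial in $1/\varepsilon$. It lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2})$, and we do not determine the exponent. To our knowledge, no earlier family of rules makes both quantities tend to zero uniformly in $n$.

### 1.1 Related Work

The study of match fixing under tournament rules began with Altman, Procaccia, and Tennenholtz [2] and Altman and Kleinberg [1]. For $\lambda=0$, Schneider, Schvartzman, and Weinberg [6] showed that the best $\alpha$ for a Condorcet consistent rule is $1/3$. Schvartzman, Weinberg, Zlatin, and Zuo [7] introduced RKotH and proved that it attains this value while being monotone and cover consistent. So at $\lambda=0$, cover consistency costs nothing beyond Condorcet consistency.

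Pennock, Schvartzman, and Xue [5] introduced $\lambda$, proved that Condorcet consistency requires $\lambda\ge1-3\alpha$, and gave stronger lower bounds for eight specific rules. Pennock, Schoepflin, and Wang [4] found a monotone, Condorcet consistent, 2-$\mathrm{NM}_{11}$ rule, and Ding, Li, and Wang [3] lowered $11$ to $2$. The fairness guarantee in both results is Condorcet consistency.

We borrow two ideas. The coupling in Lemma 2 extends the reasoning behind the monotonicity of RKotH [7]. The auxiliary rule in Lemma 7 is a simplified form of the win-strength scores of [3, 4].

## 2 Preliminaries

**Definition 1 (Tournament, tournament rule).** A tournament $T$ on $[n]$ specifies, for all distinct $i$ and $j$, exactly one of $i\succ_T j$ ("$i$ beats $j$") and $j\succ_T i$. A tournament rule $r$ on $n$ agents assigns to each $T$ a probability distribution $r(T)$ on $[n]$.

**Definition 2 (Distance).** The distance between rules $r$ and $q$ on $n$ agents is
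$$\operatorname{dist}(r,q)=\max_T\sum_i\big(r_i(T)-q_i(T)\big)^+,$$
where $x^+=\max\{x,0\}$. This is the largest total variation distance between $r(T)$ and $q(T)$, so it is symmetric in $r$ and $q$.

### 2.1 Fairness Properties

**Definition 3 (Condorcet consistency).** A Condorcet winner is an agent who beats all others. A rule is Condorcet consistent (CC) if it gives a Condorcet winner probability $1$ whenever there is one.

**Definition 4 ($\delta$-cover consistency).** Agent $i$ covers agent $j$ if $i$ beats $j$ and every agent that $j$ beats. A rule is $\delta$-cover consistent if, in every tournament, the covered agents have total probability at most $\delta$. It is cover consistent if this holds with $\delta=0$.

A rule within distance $\delta$ of a cover consistent rule is $\delta$-cover consistent.

### 2.2 Non-manipulability Properties

Two tournaments are *$\{i,j\}$-adjacent* if they differ exactly in the match between $i$ and $j$. Throughout, $\lambda,\alpha\ge0$ are finite and
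$$K=\lambda+1.$$

**Definition 5 (2-$\mathrm{NM}_\lambda$-$\alpha$ [5]).** A rule $r$ is 2-$\mathrm{NM}_\lambda$-$\alpha$ if, for all $\{i,j\}$-adjacent $T$ and $T'$,
$$r_i(T')+r_j(T')\le r_i(T)+r_j(T)+\lambda\max\{r_i(T)-r_i(T'),\,r_j(T)-r_j(T')\}+\alpha .$$
It is 2-$\mathrm{NM}_\lambda$ if this holds with $\alpha=0$.

A *reversal* is a pair of $\{i,j\}$-adjacent tournaments with $j\succ_T i$ and $i\succ_{T'}j$. Its *gain* and *loss* are
$$G=r_i(T')-r_i(T),\qquad \Lambda=r_j(T)-r_j(T').$$

**Definition 6 (Monotonicity).** A rule is monotone if $G\ge0$ and $\Lambda\ge0$ for every reversal.

A monotone rule is therefore 2-$\mathrm{NM}_\lambda$-$\alpha$ exactly when $G\le K\Lambda+\alpha$ for every reversal. For general rules we use the following.

**Lemma 1.** *Let $r$ be 2-$\mathrm{NM}_\lambda$-$\alpha$, and let $T,T'$ be $\{i,j\}$-adjacent. Whichever agent wins the match in $T$,*
$$r_i(T')-r_i(T)\ \le\ K\big(r_j(T)-r_j(T')\big)^++\alpha\ \le\ Kr_j(T)+\alpha .$$

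*Proof.* We may assume that the left side is positive. Then the maximum in Definition 5 is at most $(r_j(T)-r_j(T'))^+$, and the claim follows by rearranging. ∎

### 2.3 Tournament Rules

We describe RKotH in continuous time, together with a variant.

1. In **Randomized King of the Hill** (RKotH), all agents start alive. Each has an independent clock that rings after an exponential time of rate $1$. When the clock of a living agent rings, she is the *pivot*. If no living agent beats her, she wins. Otherwise she and all agents she beats are eliminated.

2. **King of the Hill with Playoffs**, $\mathrm{KotHP}(\gamma,t_0)$, also gives each pair of agents an independent *playoff clock*. This clock rings at time $t_0$ plus an exponential time of rate $\gamma$. If both agents are alive when it rings, the process stops and the winner of their match wins the tournament.

RKotH is the case $\gamma=0$. Each pivot is uniform among the living agents, and an agent who beats all other living agents eventually wins. So this description gives the same lottery as those in [5, 7]. We use the fact that RKotH is cover consistent [7].

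Say that the match between $i$ and $j$ is *consulted* if the clock of $i$, the clock of $j$, or their playoff clock rings while the process is running and both are alive.

**Lemma 2.** *Consider a reversal, and run $\mathrm{KotHP}(\gamma,t_0)$ on $T$ and $T'$ with the same clocks. The event $C$ that the reversed match is consulted is the same in both runs, and*
$$G=\Pr[C\text{ and }i\text{ wins }T'],\qquad \Lambda=\Pr[C\text{ and }j\text{ wins }T].$$
*In particular, the rule is monotone.*

*Proof.* No step depends on the reversed match until it is consulted. So the two runs agree up to that moment, and they have the same winner if $C$ does not occur.

If $C$ occurs, then $i$ does not win $T$, where $j$ beats her. Indeed, if $i$ is the pivot, she is eliminated. If $j$ is the pivot, then $j$ wins or eliminates $i$. If the playoff clock rings, then $j$ wins. By symmetry, $j$ does not win $T'$ when $C$ occurs. Both formulas follow. ∎

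## 3 Lower Bounds

Our constructions specify the matches among some of the agents. Any remaining agents are *padding*. They lose to all specified agents, and their matches with each other are fixed arbitrarily. Padding agents are covered, and they do not affect covering among the specified agents. As pivots in RKotH they eliminate only padding. We therefore leave them out of the descriptions.

### 3.1 All Tournament Rules

**Theorem 1.** *Let $n\ge18\lambda+27$. If a rule on $n$ agents is $\delta$-cover consistent and 2-$\mathrm{NM}_\lambda$-$\alpha$, then*
$$\alpha+(\lambda+1)\delta\ \ge\ \frac1{110(\lambda+1)} .$$

We build tournaments in which only three agents, the leaders, are uncovered, and we bound the probability of each. A leader can give back many of her wins at little cost, because the opponents involved have little probability. Once she has done so, she is one of many agents in a chain, singled out only by the results of the next leader. Her probability is then bounded by a change in the next leader's probability. These changes telescope along the chain, so on average they are small.

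Fix a rule $r$ as in the theorem, and put
$$\beta=\alpha+K\delta,\qquad L=\lceil 6K\rceil .$$
By Lemma 1, for $\{i,j\}$-adjacent $T$ and $T'$,
$$j\text{ is covered in }T\quad\Longrightarrow\quad r_i(T')\le r_i(T)+\beta. \tag{1}$$

**The construction.** Take three groups $A_s=\{a^s_0,\dots,a^s_{L+1}\}$, with $s$ read modulo $3$. They contain $3(L+2)\le18\lambda+27$ agents. In the *base tournament*, $a^s_x$ beats $a^s_y$ when $x<y$, and every agent of $A_s$ beats every agent of $A_{s+1}$.

For $t=(t_0,t_1,t_2)\in[L]^3$, the *leader* of $A_s$ is $\ell_s=a^s_{t_s}$, and her *deputy* is $d_s=a^s_{t_s+1}$. To *promote* $\ell_s$ is to reverse all of her losses in the base tournament except those to $\ell_{s-1}$ and $d_{s-1}$. The three promotions involve disjoint sets of matches. A promoted $\ell_s$ loses only to $\ell_{s-1}$ and $d_{s-1}$, whether or not the other leaders are promoted.

Let $T(t)$ be the tournament in which all three leaders are promoted. Let $T^s(t)$ be the one in which only the two leaders other than $\ell_s$ are promoted.

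In $T(t)$, a non-leader in $A_s$ beats only agents in $A_s\cup A_{s+1}$, so $\ell_s$ covers her. Hence
$$\sum_s r_{\ell_s}(T(t))\ge1-\delta. \tag{2}$$

**Lemma 3.** *For all $s$ and $t$, $\ r_{\ell_s}(T(t))\le r_{\ell_s}(T^s(t))+(2L+K)\beta$.*

*Proof.* The construction is cyclically symmetric, so take $s=0$. We undo the promotion of $\ell_0$ one match at a time and bound the probability that she loses.

*Step 1.* Restore her losses to the $L$ agents of $A_2\setminus\{\ell_2,d_2\}$. After each change, the opponent beats only agents in $A_2\cup A_0$, so she is covered by $\ell_2$. By (1), each change costs $\ell_0$ at most $\beta$.

*Step 2.* Restore her loss to $h=a^0_0$, and call the resulting tournament $U$. Since $t_0\ge1$, agent $h$ is neither a leader nor a deputy. In $U$ she beats exactly $A_0\setminus\{h\}$ and $A_1\setminus\{\ell_1\}$.

To bound $r_h(U)$, let $U'$ be obtained from $U$ by making $d_1$ beat $h$. In $U'$, agent $h$ beats neither $\ell_1$ nor $d_1$, so $\ell_2$ covers her. Likewise $d_1$ beats neither $\ell_0$ nor $d_0$, so $\ell_1$ covers her. Lemma 1 gives
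$$r_h(U)\le r_h(U')+Kr_{d_1}(U')+\alpha\le K\delta+\alpha=\beta .$$
By Lemma 1 again, Step 2 costs $\ell_0$ at most $Kr_h(U)+\alpha\le(K+1)\beta$.

*Step 3.* Starting from $U$, restore her losses to the agents $a^0_x$ with $1\le x<t_0$. There are at most $L-1$ of them. After each change, the opponent beats only agents in $A_0\setminus\{h\}$ and $A_1\setminus\{\ell_1\}$, so she is covered by $h$. Each change costs at most $\beta$.

We have reached $T^0(t)$ at a total cost of at most $L\beta+(K+1)\beta+(L-1)\beta=(2L+K)\beta$. ∎

**Lemma 4.** *Fix $s$ and the two coordinates of $t$ other than $t_s$. Then*
$$\frac1L\sum_{t_s=1}^L r_{\ell_s}(T^s(t))\ \le\ \frac KL+(2K+1)\beta .$$

*Proof.* Take $s=0$ and write $a_x=a^0_x$. For $X\subseteq A_0$, form $S(X)$ from the base tournament by promoting $\ell_2$ and letting $\ell_1$ lose to exactly the agents in $X$. This depends only on $X$, $t_1$, and $t_2$. Put
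$$P_x=S(\{a_x\}),\qquad Q_x=S(\{a_x,a_{x+1}\}),\qquad f(x)=r_{\ell_1}(P_x).$$
When $t_0=x$, we have $T^0(t)=Q_x$ and $\ell_0=a_x$.

Fix $x\in[L]$ and let $z=r_{\ell_1}(P_{x+1})-r_{\ell_1}(Q_x)$. We bound $z$ on both sides.

- The tournaments $P_{x+1}$ and $Q_x$ are $\{\ell_1,a_x\}$-adjacent, and $a_0$ covers $a_x$ in $P_{x+1}$. By (1), $z\ge-\beta$, so $z^+\le z+\beta$.
- The tournaments $Q_x$ and $P_x$ are $\{\ell_1,a_{x+1}\}$-adjacent, and $a_x$ covers $a_{x+1}$ in $Q_x$. By (1), $f(x)\le r_{\ell_1}(Q_x)+\beta$, so $z\le f(x+1)-f(x)+\beta$.

Now apply Lemma 1 to the change of $a_x$'s probability from $P_{x+1}$ to $Q_x$. She is covered in $P_{x+1}$, so
$$r_{a_x}(Q_x)\le\delta+Kz^++\alpha\le K\big(f(x+1)-f(x)\big)+(2K+1)\beta .$$
Averaging over $x\in[L]$ proves the lemma, since $f(L+1)-f(1)\le1$. ∎

*Proof of Theorem 1.* Average (2) over $t\in[L]^3$ and apply Lemmas 3 and 4. This gives
$$1-\delta\le\frac{3K}L+3(2L+3K+1)\beta .$$
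We have $\delta\le\beta$, $\ 6K\le L\le6K+1$, and $K\ge1$. Therefore
$$\tfrac12\le(6L+9K+4)\beta\le(45K+10)\beta\le55K\beta. \qquad ∎$$

**Corollary 1.** *A cover consistent, 2-$\mathrm{NM}_\lambda$-$\alpha$ rule on $n\ge18\lambda+27$ agents has $\alpha\ge1/(110(\lambda+1))$. In particular, for fixed $\lambda$, the manipulability of cover consistent rules cannot vanish as $n\to\infty$.*

### 3.2 Monotone Rules Near RKotH

**Theorem 2.** *Let $n\ge4$ and $\alpha\le1/32$. Every monotone 2-$\mathrm{NM}_\lambda$-$\alpha$ rule $r$ on $n$ agents satisfies*
$$\operatorname{dist}(r,\mathrm{RKotH})\ \ge\ \frac1{473\,\big(2+56(\lambda+1)(\alpha+1/n)\big)} .$$

The proof uses $m$ covered agents. Each can win $m$ matches in succession, and under RKotH each win costs the opponent $\Omega(1/m)$. A nearby rule must reproduce many of these losses, so it must pay a typical covered agent $\Omega(1/K)$ in total. The covered agents then hold probability $\Omega(m/K)$.

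*Proof.* Write $q$ for RKotH and $\delta=\operatorname{dist}(r,q)$. Let $z=\min\{n,1/(8\alpha)\}\ge4$, with $1/0=\infty$. Put $m=\lfloor(z-1)/3\rfloor$ and $N=3m+1$. Then
$$N\le n,\qquad N\le4m,\qquad \alpha\le\frac1{8N},\qquad m\ge\frac z7\ge\frac1{56(\alpha+1/n)} .$$

*The tournaments.* Take an agent $u$ and three sets $J=\{j_1,\dots,j_m\}$, $B=\{b_1,\dots,b_m\}$, and $P$ with $|P|=m$. For $x\in\{0,\dots,m\}^m$, define $T_x$ as follows.

- $j_c$ beats $j_{c'}$ when $c<c'$. Matches within $B$ and within $P$ are fixed arbitrarily.
- All of $J$ beats all of $P$, all of $P$ beats all of $B\cup\{u\}$, and $u$ beats all of $J\cup B$.
- $b_i$ beats $j_c$ if and only if $c\le x_i$.

Agent $u$ covers every $b_i$, so
$$\sum_i r_{b_i}(T_x)\le\delta\quad\text{for all }x. \tag{3}$$

*One reversal.* Suppose $x_i=c\ge1$. Let $x'$ be $x$ with its $i$th coordinate lowered by one. Passing from $T_x$ to $T_{x'}$ makes $j_c$ beat $b_i$.

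Run RKotH on $T_{x'}$. With probability at least $\frac1N\cdot\frac mN\ge\frac1{4N}$, the first pivot is $b_i$ and the second lies in $P$. The survivors then lie in $\{j_c,\dots,j_m\}\cup P$ and include $j_c$, who beats all the others and wins. The reversed match is consulted on this event, so Lemma 2 gives
$$q_{j_c}(T_{x'})-q_{j_c}(T_x)\ge\frac1{4N}.$$

Let $g_i(x)=r_{b_i}(T_x)-r_{b_i}(T_{x'})$, which is nonnegative by monotonicity. Non-manipulability gives $r_{j_c}(T_{x'})-r_{j_c}(T_x)\le Kg_i(x)+\alpha$. Therefore
$$Kg_i(x)\ \ge\ \frac1{8N}-\big(r_{j_c}(T_x)-q_{j_c}(T_x)\big)^+-\big(q_{j_c}(T_{x'})-r_{j_c}(T_{x'})\big)^+. \tag{4}$$

*Summing the reversals.* Let $Z=(m+1)^m$. By telescoping, $r_{b_i}(T_x)$ is at least the sum of $g_i$ over the vectors obtained from $x$ by setting its $i$th coordinate to $1,\dots,x_i$. Summing over $x$ and $i$ and using (3), we get
$$\delta Z\ \ge\sum_{(x,i):\,x_i\ge1}(m+1-x_i)\,g_i(x). \tag{5}$$

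Call $(x,i)$ *isolated* if $x_i\ge1$ and no other coordinate of $x$ equals $x_i$ or $x_i-1$. An isolated pair is determined by $(x,c)$, and it is also determined by $(x',c)$. Hence each of the two error terms in (4), summed over isolated pairs, is at most $\delta Z$. Moreover, with $0^0=1$,
$$\sum_{(x,i)\text{ isolated}}(m+1-x_i)=m\cdot\frac{m(m+1)}2\cdot(m-1)^{m-1}=\frac{Zm^2}2\Big(\frac{m-1}{m+1}\Big)^{m-1}\ge\frac{Zm^2}{2e^2}.$$

All terms in (5) are nonnegative, so we may keep only the isolated ones. Applying (4), and bounding the weight of each error term by $m$, yields
$$K\delta\ \ge\ \frac{m^2}{16e^2N}-2m\delta\ \ge\ \frac m{473}-2m\delta .$$
Thus $\delta\ge1/(473(2+K/m))$. The lower bound on $m$ completes the proof. ∎

## 4 Upper Bounds

**Theorem 3.** *For all $n$, $\lambda\ge41$, and $\alpha\ge0$, there is a monotone, CC, 2-$\mathrm{NM}_\lambda$-$\alpha$ rule $r$ on $n$ agents with*
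$$\operatorname{dist}(r,\mathrm{RKotH})\le\frac{36}{\lambda(\alpha+6/n)} .$$
*The same quantity bounds the probability that $r$ selects a covered agent.*

Under RKotH, a match can matter greatly to one participant and not at all to the other. A playoff gives both the same stake in it. Early playoffs are costly, because many pairs are still alive. However, any given match is unlikely to be consulted early, so the slack $\alpha$ lets us postpone them.

Assume $n\ge2$, and let $p$ be the rule $\mathrm{KotHP}(\gamma,t_0)$ with
$$\gamma=2/\lambda,\qquad t_0=\alpha/2 .$$
We first show that $p$ has all the required properties except Condorcet consistency.

**Lemma 5.** *The rule $p$ is monotone and 2-$\mathrm{NM}_\lambda$-$\alpha$.*

*Proof.* Monotonicity is part of Lemma 2. Fix a reversal. Let $\pi_1$ be the probability that its match is consulted by the playoff clock, and let $\pi_2$ be the probability that it is consulted by the clock of $i$ or $j$. By Lemma 2, $\Lambda\ge\pi_1$ and $G\le\pi_1+\pi_2$.

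Let $a(t)$ be the probability that at time $t$ the process is running and both $i$ and $j$ are alive. On this event none of the three clocks has rung. By memorylessness,
$$\pi_1=\int_{t_0}^\infty\gamma\,a(t)\,dt,\qquad \pi_2=\int_0^\infty2a(t)\,dt\le2t_0+\frac2\gamma\,\pi_1=\alpha+\lambda\pi_1 .$$
Hence $G\le K\pi_1+\alpha\le K\Lambda+\alpha$. ∎

**Lemma 6.** $\displaystyle \operatorname{dist}(p,\mathrm{RKotH})\le\frac{18}{\lambda(\alpha+6/n)}$.

*Proof.* Fix a tournament and run RKotH. Let $N_t$ be the number of living agents at time $t$, with $N_t=0$ once a winner has been chosen. Put $y(t)=\mathbb E\binom{N_t}2>0$.

Suppose $N$ agents are alive. Each living agent $v$ becomes the pivot at rate $1$, and this leaves alive the $n_v$ living agents who beat her. Any three agents include at most one who loses to the other two, so $\sum_v\binom{n_v}2\le\binom N3$. The drift of $\binom{N_t}2$ is therefore at most
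$$\binom N3-N\binom N2=-\frac23(N+1)\binom N2\le-\frac{2\sqrt2}3\binom N2^{3/2}.$$
By Jensen's inequality, $y'\le-\frac{2\sqrt2}3y^{3/2}$. Equivalently, $(y^{-1/2})'\ge\sqrt2/3$. Since $y(0)\le n^2/2$, integration gives
$$y(t)\le\frac9{2(t+3/n)^2}.$$

Now run $p$ with the same agent clocks. It selects the same winner unless some playoff clock rings while both of its agents are alive in the run of RKotH. The playoff clocks are independent of that run. Their densities vanish before $t_0$ and are at most $\gamma$ afterwards. By a union bound, the winners differ with probability at most
$$\gamma\int_{t_0}^\infty y(t)\,dt\le\frac{9\gamma}{2(t_0+3/n)}=\frac{18}{\lambda(\alpha+6/n)}. \qquad ∎$$

To obtain Condorcet consistency, we will override the rule whenever a Condorcet winner exists. This increases the gain of an agent who reverses her only loss, so her opponent must have something to lose. We arrange this by mixing in a rule based on the win-strength scores of [3, 4].

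**Lemma 7.** *There is a monotone rule $s$ for which every reversal has $G\le2\Lambda$, and every reversal that makes $i$ a Condorcet winner has $\Lambda\ge1/20$.*

*Proof.* Let $d(v)$ be the number of losses of agent $v$, and define
$$w_v=2^{-d(v)},\qquad \sigma_v=2w_v+\sum_{h:\,v\succ h}w_h,\qquad W=\sum_v\sigma_v=\sum_v(2+d(v))\,2^{-d(v)} .$$
At most $2d+1$ agents have at most $d$ losses, and $(2+d)2^{-d}$ decreases in $d$. Hence
$$W\le2+2\sum_{d\ge1}(2+d)2^{-d}=10,$$
and the following is a probability distribution:
$$s_v=\frac{\sigma_v}{10}+\frac1n\Big(1-\frac W{10}\Big).$$

Consider a reversal. Let $a$ be the number of losses of $i$ in $T$, and let $b$ be the number of losses of $j$ in $T'$. Put $x=2^{-a}$ and $y=2^{-b}$. From $T$ to $T'$, the score $\sigma_i$ rises by $2x+y$, the score $\sigma_j$ falls by $x+2y$, and $W$ changes by $ax-by$. Therefore
$$10\,G=\Big(2-\frac an\Big)x+\Big(1+\frac bn\Big)y,\qquad 10\,\Lambda=\Big(1+\frac an\Big)x+\Big(2-\frac bn\Big)y .$$
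Both quantities lie between $x+y$ and $2(x+y)$. This proves monotonicity and $G\le2\Lambda$. If $i$ becomes a Condorcet winner, then $x=1/2$, so $\Lambda\ge1/20$. ∎

*Proof of Theorem 3.* Let
$$\eta=\min\Big\{1,\frac{18}{\lambda(\alpha+6/n)}\Big\},\qquad r^0=(1-\eta)\,p+\eta\,s .$$
Let $r$ select the Condorcet winner if there is one, and follow $r^0$ otherwise. Then $r$ is CC. By Lemma 6, $\operatorname{dist}(r^0,\mathrm{RKotH})\le2\eta$. The same bound holds for $r$, since RKotH is CC.

It remains to show that every reversal has $G,\Lambda\ge0$ and $G\le K\Lambda+\alpha$ under $r$. We use subscripts $p$, $s$, and $0$ for gains and losses under $p$, $s$, and $r^0$. By Lemmas 5 and 7, $r^0$ is monotone and
$$G_0\le(1-\eta)K\Lambda_p+2\eta\Lambda_s+\alpha. \tag{6}$$
There are four cases.

- *Neither tournament has a Condorcet winner.* Then $G=G_0$ and $\Lambda=\Lambda_0$, and (6) suffices.
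- *An agent other than $i$ and $j$ is a Condorcet winner.* She is one in both tournaments, so $G=\Lambda=0$.
- *Agent $j$ is a Condorcet winner in $T$.* Then $0\le G=r_i(T')\le1-r_j(T')=\Lambda$.
- *Agent $i$ is a Condorcet winner in $T'$, and $T$ has none.* Here $G\ge0$ and $\Lambda=r^0_j(T)\ge\Lambda_0\ge0$. Since $r^0_i(T')\ge1-2\eta$ and $\Lambda_s\ge1/20$, we have $G\le G_0+2\eta\le G_0+40\eta\Lambda_s$. Using (6) and $K\ge42$,
$$G\le(1-\eta)K\Lambda_p+42\eta\Lambda_s+\alpha\le K\Lambda_0+\alpha\le K\Lambda+\alpha. \qquad ∎$$

Distances are at most $1$, so Theorems 2 and 3 match.

**Corollary 2.** *Let $\lambda\ge41$, $n\ge4$, and $0\le\alpha\le1/32$. The least distance from RKotH to a monotone 2-$\mathrm{NM}_\lambda$-$\alpha$ rule on $n$ agents is $\Theta\big(1/(1+\lambda(\alpha+1/n))\big)$, with absolute constants. This holds whether or not the rule is required to be CC.*

For example, take $\alpha=0$ and let $\delta>0$ be below a small absolute constant. The least $\lambda$ for which some monotone 2-$\mathrm{NM}_\lambda$ rule lies within distance $\delta$ of RKotH is $\Theta(n/\delta)$.

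Setting $\alpha=\delta$ in Theorem 1, and $\alpha=6/\sqrt\lambda$ in Theorem 3, gives bounds that do not refer to RKotH.

**Corollary 3.** *Let $\varepsilon(\lambda)$ be the infimum of those $\varepsilon$ for which an $\varepsilon$-cover consistent, 2-$\mathrm{NM}_\lambda$-$\varepsilon$ rule exists for every $n$. For $\lambda\ge41$,*
$$\frac1{110(\lambda+1)(\lambda+2)}\ \le\ \varepsilon(\lambda)\ \le\ \frac6{\sqrt\lambda}.$$
*The upper bound is attained by monotone CC rules.*

## 5 Discussion

With fully transferable utility, Condorcet consistency and cover consistency allow the same manipulability, $1/3$. Selfishness separates them. Under Condorcet consistency, manipulability disappears by $\lambda=2$ [3]. Under cover consistency, it falls no faster than $1/\lambda$ on large tournaments. If a covered agent may occasionally win, both errors can be made polynomially small in $\lambda$, and no faster decay is possible uniformly in $n$.

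Our bounds are tight for monotone rules near RKotH, but not for rules in general. Besides the exponent in Corollary 3, two extreme cases remain open.

First, are there exactly cover consistent rules whose $\alpha$ tends to zero as $\lambda$ grows? Corollary 1 limits the rate, but we do not know whether the limit is zero.

Second, for each $\delta>0$, is there a monotone, $\delta$-cover consistent rule that is exactly 2-$\mathrm{NM}_\lambda$, with $\lambda$ independent of $n$? By Theorem 1, such a rule needs $\lambda=\Omega(\delta^{-1/2})$ as $\delta\to0$. By Theorem 2, on large tournaments its distance from RKotH must be at least an absolute constant, so it cannot be a small perturbation of that rule.
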